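# On the supported efficient solutions covered by cycle-sequences in multi-objective integer network flow problems

Claude

*Autonomous unpublished manuscript*

*Keywords:* Multi-objective network flows; Negative-cycle algorithms; Circuit walks; Transportation polytopes; Computational complexity

**Abstract.** Eusébio and Figueira list the supported efficient solutions of a multi-objective integer network flow problem by saturating cycles of zero weighted cost, tightening arc bounds as they go. We ask which solutions are met, at the end of an augmentation or along it, if one starts from an extreme solution and never alters the bounds. For fixed weights whose optimal facet is a transportation polytope with at least three sources and three sinks, we give an exact answer. It depends on the greatest common divisor of the supplies and demands left after forced flow is removed, and every solution is met when this divisor is 1. When the weights may change between augmentations, deciding whether a given solution, or a given non-dominated vector, is met in a general network is PSPACE-complete for two objectives. For three objectives, the question for solutions is PSPACE-complete even with capacities at most 4, polynomially bounded costs and polynomially many maximal efficient facets.

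## 1. Introduction

The supported efficient solutions of a multi-objective integer network flow (MOINF) problem are the integer flows that minimize a positive weighted sum of the objectives. Eusébio and Figueira [12] compute them by sending as much flow as possible around cycles of zero weighted cost. Their Theorem 2.1 says that every supported non-dominated vector is the image of a solution in a *cycle-sequence* of such augmentations.

Their proof and algorithm repeatedly split the problem by tightening an arc bound, so an augmentation may stop at a bound that the original network does not have. This paper asks what cycle-sequences cover when only the original bounds are used. Three lines of earlier work are close to this question.

1. *Enumeration.* All optimal integer flows can be listed in output-polynomial time [15], and so can all supported efficient flows for a fixed number of objectives [16]. These methods also split the problem.
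2. *Circuit walks.* For fixed weights, our sequences are the circuit walks of [5], studied for transportation polytopes in [4]. Borgwardt and Viss [7] show that in totally unimodular polyhedra these walks stop only at integer points, and that in transportation polytopes they can stop at non-vertices. They do not determine which points occur. The NP-hardness results of [6,9] concern short walks and single steps.
3. *Parametric flows.* The number of breakpoints can be exponential [18,19], and it is NP-hard to decide whether a given arc is ever used [11].

We give two answers. For fixed weights and a transportation facet with at least three sources and three sinks, divisibility is the only obstruction (Theorem 3.1). This resembles the gcd criterion for measuring with jugs [3], but it concerns whole solutions and fails for two sources. For variable weights and general networks, the question is PSPACE-complete (Theorems 3.2 and 3.3). To our knowledge, neither the characterization nor the complexity has been studied before.

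Section 2 gives the definitions, Section 3 the results and proofs, Section 4 an example, and Section 5 the conclusions.

## 2. Cycle-sequences in multi-objective network flow problems

Consider a network with integer supplies, finite integer capacities, zero lower bounds and integer cost vectors $c^1,\dots,c^p$. Let $X$ be its flow polytope and let $f(x)=(c^1x,\dots,c^px)$. For positive weights $\lambda$ with sum 1, let $F_\lambda$ be the set of minimizers of $\lambda^Tf$ on $X$. As in [12], we call $F_\lambda$ an *efficient facet*, whatever its dimension. The integer points of these sets are the *supported efficient solutions*, and their images are the *supported non-dominated vectors*.

**Definition 2.1.** A *step* replaces an integer flow $x$ by $x+\delta z$, where $z$ is the signed incidence vector of a simple cycle and $\delta>0$ is maximal subject to $x+\delta z\in X$.

A *cycle-sequence* is a sequence of flows in which each term arises from the previous one by a step, both lying in a common $F_\lambda$. It is a *$\lambda$-sequence* if the same $\lambda$ serves throughout.

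A solution is *covered* if it is a term of a cycle-sequence that starts at an efficient extreme point of $X$, or lies on the segment between two consecutive terms. We define *$\lambda$-covered* in the same way. A vector is covered if it is the image of a covered solution.

The choice of the starting point does not matter.

**Proposition 2.1.** *From any integer point of $F_\lambda$, a $\lambda$-sequence leads to any extreme point of $F_\lambda$. This remains true if some arcs are first fixed at their current flows. From any supported efficient solution, a cycle-sequence leads to any efficient extreme point.*

**Proof.** If $x\in F_\lambda$ is not extreme, the arcs strictly between their bounds contain a cycle. This cycle has zero weighted cost, and a step along it reduces the number of such arcs. We therefore reach an extreme point. Traversing an edge of a flow polytope is a step, and the graph of a polytope is connected. Fixing arcs amounts to deleting them. Finally, the efficient extreme points are connected by efficient edges [14]. □

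Not every supported vector is covered. Send two units from node 1 to node 3, using two arcs $(1,2)$ with costs $(1,0),(0,1)$ and two arcs $(2,3)$ with costs $(3,0),(0,3)$, all of capacity 2. Every flow is optimal for $\lambda=(\frac12,\frac12)$. The vector $(4,4)$ requires one unit on each arc. But every term of a cycle-sequence from an extreme point is even, and a step changes only one pair of arcs. Hence $(4,4)$ is not covered, and the tightening of bounds in [12] cannot simply be dropped.

Our reductions use parallel arcs and negative costs. To remove both, replace each arc $(i,j)$ of capacity $u$ and cost vector $c$ by a new node of demand $u$, and raise the supply of $j$ by $u$. Feed the new node from $i$ at cost $c+C\mathbf 1$ and from $j$ at cost $C\mathbf 1$, by arcs of capacity $u$, where $C$ is the largest absolute cost. This subdivides the cycles, preserves the steps and shifts $f$ by a constant.

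## 3. The solutions covered by cycle-sequences

### 3.1. Fixed weights and transportation facets

We call $F_\lambda$ a *transportation facet* if the arcs whose flow varies on it are the $mn$ arcs from $m$ sources to $n$ sinks, and their upper bounds are redundant. Then $F_\lambda$ is the polytope of non-negative $m\times n$ matrices with positive row sums $r_i$, column sums $s_j$ and total $T$. We call its integer points *tables*, and a row or column a *line*.

The minimum of $x_{ij}$ on this polytope is $\max\{0,r_i+s_j-T\}$. Subtracting these forced amounts translates the polytope and preserves the steps. We may therefore assume that the margins are *reduced*:

$$r_i+s_j\le T\quad\text{for all } i,j. \tag{1}$$

Assume throughout that $m,n\ge3$, and number the rows and the columns by non-decreasing sums. Let $g$ be the greatest common divisor of the margins. Let $R$ be the set of terms of $\lambda$-sequences that start at an extreme point.

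Take two cells $(l,q),(l',q')$ in different rows and columns, with entries at least $\delta$. The *$\delta$-swap* on them subtracts $\delta$ from both and adds $\delta$ to $(l,q')$ and $(l',q)$. It is a step if one of the two entries equals $\delta$.

A line containing the entries $0$ and $\delta>0$ is a *$\delta$-gauge*. We write $(i;j,k)$ for a row gauge with $x_{ij}=0$ and $x_{ik}=\delta$. If $x_{lj}\ge\delta$, the $\delta$-swap on $(i,k),(l,j)$ is the *flip through row $l$*. It exchanges the two entries of the gauge, and both it and its inverse are steps. Every statement below also holds with rows and columns interchanged.

**Proposition 3.1.** *Suppose that $x$ has a $\delta$-gauge $(i;j,k)$ and that column $j$ has an entry at least $\delta$. Then any $\delta$-swap outside row $i$ can be carried out by a sequence of steps.*

**Proof.** First consider a swap on $(l,j),(l',q)$. If $q=k$, flip through $l$ and then through $l'$. Otherwise, subtract $\delta$ from $(i,k),(l,j),(l',q)$ and add $\delta$ to $(i,j),(l,q),(l',k)$. This is a step along a cycle of length six, and a flip through $l'$ completes the swap.

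Now consider a swap on $(l,q),(l',q')$ with $q,q'\ne j$. Choose $h$ with $x_{hj}\ge\delta$. By symmetry, assume $h\ne l'$. Swap on $(h,j),(l',q')$ and then on $(l',j),(l,q)$. If $h\ne l$, finish with the swap on $(l,j),(h,q')$. These swaps are all of the first kind, and their net effect is the required one. □

**Proposition 3.2.** *Let $(i;j,k)$ be a $\delta$-gauge with $j<k$, and let $l$ be the first row other than $i$. Then $r_i+r_l+s_j\le T+\delta$.*

**Proof.** The other entries of row $i$ give $r_i-\delta\le T-s_j-s_k$, which suffices if $r_l\le s_k$. Otherwise $s_j\le s_k<r_l\le r_h$ for a third row $h$, so $r_i+r_l+s_j\le T$. □

**Proposition 3.3.** *If $g=1$, some table of $R$ has a 1-gauge.*

**Proof.** Extreme points have zero entries, so there is a least $\delta$ such that a table of $R$ has a $\delta$-gauge. Thus:

(∗) In a table of $R$, a positive entry in a line containing a zero is at least $\delta$.

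In particular, Proposition 3.1 applies to every $\delta$-gauge in $R$. Let $x\in R$ have a $\delta$-gauge $(i;j,k)$.

(a) *No entry outside row $i$ and column $k$ lies strictly between $0$ and $\delta$.* For column $j$ this is (∗). If another such cell had an entry $\eta\in(0,\delta)$, the $\eta$-swap on it and $(i,k)$ would be a step. It would leave $\delta-\eta$ in the same row as the zero $(i,j)$, contradicting (∗).

(b) *Suppose that $\delta\nmid x_{lq}$, where $l\ne i$ and $q\ne k$. Then $R$ contains a table congruent to $x$ modulo $\delta$, with the same row $i$, in which $x_{lq}>\delta$ and all rows other than $i,l$ vanish outside column $q$.*

Perform $\delta$-swaps on $(l,q)$ and cells outside row $i$ for as long as possible. By (a), $x_{lq}$ stays above $\delta$. At the end, all entries outside rows $i,l$ and column $q$ are below $\delta$. By (a) they vanish, except perhaps in column $k$.

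It follows that $x_{lj}>0$: either $q=j$, or the rest of column $j$ vanishes. The flip through $l$ would put a zero in column $k$ without changing the rows other than $i,l$. So by (∗) the remaining entries vanish too.

(c) *Every entry outside row $i$ is a multiple of $\delta$.* Suppose that $x_{lq}$ is not. After a flip, if necessary, $q\ne k$. Apply (b) and take a third row $h$. By (∗), $x_{hq}\ge\delta$.

If $q=j$, flip through $h$. If $q\ne j$, perform the $\delta$-swap on $(h,q),(l,j)$. In both cases, the entries of row $h$ outside column $q$ are now one $\delta$ and $n-2\ge1$ zeros. Apply (b) again, with row $h$ as the gauge. We obtain a table with $x_{lq}>\delta$ whose entries outside row $l$ and column $q$ sum to $\delta$. But this sum equals $T-r_l-s_q+x_{lq}$, which is at least $x_{lq}$ by (1). This is a contradiction.

(d) *Every entry of row $i$ is a multiple of $\delta$.* Flip so that $j<k$, and let $l$ be as in Proposition 3.2. With row $i$ fixed, Proposition 2.1 lets us reach a table that minimizes $x_{lj}$. The minimum is $\max\{0,r_i+r_l+s_j-T\}\le\delta$, so by (∗) it is $0$ or $\delta$.

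If it is $\delta$, column $j$ is a $\delta$-gauge. If it is $0$, column $j$ becomes one after a flip. Row $i$ has not changed modulo $\delta$, and (c) for columns proves the claim.

By (c) and (d), $\delta$ divides all the margins. Hence $\delta=1$. □

**Proposition 3.4.** *If $g=1$, every table with a 1-gauge belongs to $R$.*

**Proof.** Regard a 1-gauge as a line together with its entries. Unit swaps connect all tables with given margins [10]. So, by Proposition 3.1, the tables containing a given gauge are either all in $R$ or all outside $R$. Call two gauges *equivalent* if they behave alike in this respect.

Gauges related by a flip are equivalent, and so are gauges that occur in a common table. A row gauge and a column gauge that agree in their common cell do occur in a common table, because the margins left for the other cells are non-negative and have equal totals.

Take a row gauge $(i;j,k)$, flip it so that $j<k$, and let $l$ be the first row other than $i$. Proposition 3.2 gives $s_j-1\le T-r_i-r_l$. Hence column $j$ can be filled, within the row sums, with $0$ in row $i$ and $1$ in row $l$. This is an equivalent column gauge, and one of $i,l$ is row 1.

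The transposed argument now gives an equivalent gauge in row 1, which after a flip has its zero at $(1,1)$. A third application gives an equivalent gauge in column 1 with its zero at $(1,1)$. Any row gauge and any column gauge of these two kinds agree in their common cell. Thus all gauges are equivalent, and Proposition 3.3 completes the proof. □

**Theorem 3.1.** *Let $F_\lambda$ be a transportation facet with $m,n\ge3$ and reduced margins with greatest common divisor $g$.*

*(i) A table belongs to $R$ if and only if it has a zero entry and all its entries are multiples of $g$.*

*(ii) A table is $\lambda$-covered if and only if the set of cells whose entries are not multiples of $g$ is empty or is a single cycle of $K_{m,n}$.*

*In particular, every table is $\lambda$-covered when $g=1$.*

**Proof.** (i) Both conditions hold at extreme points and are preserved by steps. For the converse, divide by $g$ and assume $g=1$. Let $B$ be the set of tables that have a zero and are not in $R$, and suppose that $B\ne\emptyset$.

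No table $y\in B$ has two zeros in a line. Indeed, suppose $y_{ij}=y_{ik}=0$, and choose positive cells $(i,q)$ and $(l,k)$. The unit swap on them gives a table with a 1-gauge, which is in $R$. The inverse swap is a step, so $y\in R$.

Let $\delta$ be least such that a table of $B$ has a $\delta$-gauge, say $(i;j,k)$. In a table of $B$, all other entries in the line of a zero are then at least $\delta$. So the gauge can be flipped through any other row. The result is again in $B$, because the inverse of a flip is a step.

Fix distinct rows $l,l'\ne i$ and flip through $l$ and then through $l'$. This restores row $i$ and lowers the entry $(l,j)$ by $\delta$. It can be repeated indefinitely, which is impossible.

(ii) A $\lambda$-covered table differs from a table of $R$ by a multiple of one cycle, which gives necessity. Conversely, let $z$ be the cycle of non-divisible cells of $y$, or any cycle if there are no such cells. The margins are multiples of $g$, so the residues alternate in sign along $z$. Move from $y$ as far as possible in the directions $z$ and $-z$. Both endpoints have a zero on the cycle, so all their entries are multiples of $g$. By (i) they are in $R$, and they coincide or are joined by a step through $y$. □

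### 3.2. The complexity of the problem with two objectives

We now let the weights vary. For $p=2$ we write weighted costs as $c^1+tc^2$ and call $t>0$ the *time*. The reduction makes the network execute an exponentially long product of permutations.

Permutations act on $\{1,\dots,5\}$ and are multiplied from left to right. An *instruction* $(j,\varepsilon,\gamma)$ consists of an index $j$, a sign $\varepsilon$ and a 3-cycle $\gamma$. On input $\xi\in\{-1,1\}^N$, it yields $\gamma$ if $\xi_j=\varepsilon$ and the identity otherwise. A *program* $P$ is a list of instructions, and $P(\xi)$ is the product of their yields. Let $\Pi$ be the product of all $P(\xi)$ in lexicographic order of $\xi$.

The next statement is a form of the results of Barrington [1] and Cai and Furst [8]. We include a proof.

**Proposition 3.5.** *It is PSPACE-hard to decide, given $P$, whether $\Pi$ maps 1 to 2.*

**Proof.** Let $\sigma=(1\,2\,3)$. The commutator of $\sigma$ and $(3\,4\,5)$ is a 3-cycle, and all 3-cycles are conjugate in $A_5$. Hence there are $\kappa_0,\dots,\kappa_4\in A_5$ with

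$$\kappa_0\sigma^a\kappa_1\sigma^b\kappa_2\sigma^a\kappa_3\sigma^b\kappa_4=\sigma^{1-ab}\qquad(a,b\in\{0,1\}). \tag{2}$$

Constants are products of 3-cycles, and two instructions yield any given 3-cycle unconditionally. By (2), a NAND formula $\psi$ of depth $d$ therefore has a program of length $O(4^d)$ that yields $\sigma^{\psi(\xi)}$. By conjugation and concatenation, $\sigma$ can be replaced by any element of $A_5$. This gives programs of polynomial length for formulas in conjunctive normal form.

Deciding a formula $\exists z_1\forall z_2\cdots\forall z_q\,\varphi(z)$, with $q$ even and $\varphi$ in conjunctive normal form, is PSPACE-complete. Its value is that of the complete NAND tree of depth $q$ with leaves $\varphi(z)$. Expanding this tree by (2) gives the product, over $d\in\{1,2,3,4\}^q$ in lexicographic order, of

$$\Big(\prod_{i=1}^q\kappa_{d_i-1}^{[d_{i+1}=\dots=d_q=1]}\Big)\,\sigma^{\varphi(z)}\,\Big(\prod_{i=1}^q\kappa_4^{[d_i=\dots=d_q=4]}\Big).$$

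Here $z_i=1$ exactly when $d_i$ is even, and brackets denote truth values. Encode each $d_i$ by two signs, preserving order. The displayed expression is then the yield of a program of polynomial length. For this program, $\Pi$ is $\sigma$ if the formula is true and the identity otherwise. □

We drive the permutations with a version of Zadeh's network [19], using adjustable breakpoints as in [11]. The idea of obtaining PSPACE-hardness by interleaving succinctly described sequences appears in [17].

Let $\tau_1,\dots,\tau_k$ be positive integers, each larger than the sum of the previous ones. The network $Z_0$ is an arc $(v_0,w_0)$ of capacity 2 and cost 0, whose flow we call $h$. The network $Z_i$ adds two nodes $v_i,w_i$ and four arcs of capacity $2^i$:

- $(v_i,v_{i-1})$, of cost $-\tau_i$;
- $(v_{i-1},w_i)$, of cost $\tau_i$;
- $(v_i,w_{i-1})$ and $(w_{i-1},w_i)$, of cost 0.

A *clock* is $Z_k$ together with an arc $(w_k,v_k)$ of capacity $2^{k+1}$ and cost $\beta-t$. Its *ticks* are the times $\beta\pm\tau_1\pm\dots\pm\tau_k$.

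**Proposition 3.6.** *Away from its ticks, a clock has a unique optimal circulation, and all its arc flows are even. The value $h$ is 0 before the first tick and switches between 0 and 2 at each tick. At a tick there is exactly one optimal circulation for each $h\in[0,2]$, and each of its arc flows is an even constant plus $0$, $h$ or $-h$.*

**Proof.** Consider flows from $v_i$ to $w_i$ in $Z_i$ that minimize cost minus $\theta$ times value. The clock is the case $i=k$ with *price* $\theta=t-\beta$. We prove the statement for $Z_i$ by induction, with ticks $\pm\tau_1\pm\dots\pm\tau_i$. We also prove that the value is 0 before the first tick and $2^{i+1}$ after the last. The case $i=0$ is clear.

Put $U=2^i$. Let $\phi$ be the value of the flow through $Z_{i-1}$, and let $a,b$ be the flows on $(v_i,v_{i-1})$ and $(v_i,w_{i-1})$. The other two new arcs carry $a-\phi$ and $b+\phi$. The constraints are $\phi\le a\le U$ and $0\le b\le U-\phi$. The value is $a+b$, and the new arcs cost $-\tau_i\phi$ in total.

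If $\theta<0$, optimality forces $a=\phi$ and $b=0$. If $\theta>0$, it forces $a=U$ and $b=U-\phi$. In every case, what remains is the problem for $Z_{i-1}$ with price $\tau_i-|\theta|$. At $\theta=0$ this price exceeds the last tick of $Z_{i-1}$, so $\phi=U$, which forces $a=U$ and $b=0$.

As $\theta$ increases, the inner price passes through all ticks of $Z_{i-1}$ upwards and then downwards. All the claims follow. □

**Theorem 3.2.** *For two objectives and data encoded in binary, it is PSPACE-complete to decide whether a given supported efficient solution is covered. The same holds for a given supported non-dominated vector.*

**Proof.** For any number of objectives, a cycle-sequence can be guessed one step at a time. Linear programming tests whether the two ends of a step lie in a common $F_\lambda$, since this means that their midpoint is efficient in $X$. By Savitch's theorem, both problems are in PSPACE.

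For hardness, take a program with $L$ instructions and $N$ variables.

*Registers.* Take a hub $o$ of supply 12 and nodes $0,\dots,6$, with demand 0 at node 0 and demand 2 at the others. *Register $a$* consists of two parallel arcs $(o,a)$ of capacity 2 and cost 0. Its *level* is their total flow.

A clock *from $a$ to $b$* is a clock whose arc $(v_0,w_0)$ is replaced by arcs $(v_0,a)$ and $(b,w_0)$, of capacity 2 and cost 0. Both carry $h$, so the clock lowers the level of $a$ by $h$ and raises that of $b$ by $h$.

*Transpositions.* For a transposition $(a\,b)$, use three clocks that differ only in their attachments and in $\tau_1$:

- from $a$ to $0$, with $\tau_1=11$;
- from $b$ to $a$, with $\tau_1=10$;
- from $0$ to $b$, with $\tau_1=9$.

Call the times $\beta\pm\tau_2\pm\dots\pm\tau_k$ their *centres*. Around a centre, the ticks at offsets $-11,-10,-9$ transfer two units $a\to0$, $b\to a$, $0\to b$. The ticks at offsets $9,10,11$ transfer two units $b\to0$, $a\to b$, $0\to a$. Each triple exchanges the contents of $a$ and $b$ and leaves register 0 empty.

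*Instructions.* Put $K=100(L+1)$ and

$$\Theta(\xi)=2^NK+\sum_{j=1}^N2^{N-j}K\xi_j .$$

These times increase lexicographically with $\xi$, in increments of $2K$. For the $\ell$th instruction $(j,\varepsilon,\gamma)$, choose transpositions $\mu,\nu$ with $\mu\nu=\gamma^{-1}$, so that $\mu\nu\mu\nu=\gamma$.

Give $\mu$ the centres $\Theta(\xi)+100\ell$, using the parameters $K,2K,\dots,2^{N-1}K$. Give $\nu$ the centres $\Theta(\xi)+100\ell+20-10\varepsilon\xi_j$, by replacing the parameter $2^{N-j}K$ with $2^{N-j}K-10\varepsilon$. Each parameter still exceeds the sum of the smaller ones.

Relative to $\Theta(\xi)+100\ell$, the exchanges $\mu$ occur around $-10$ and $10$. If $\xi_j=\varepsilon$, the exchanges $\nu$ occur around $0$ and $20$, and the product is $\gamma$. Otherwise they occur around $20$ and $40$, and the product is the identity.

All ticks are distinct and lie strictly between $1$ and $t^*=2^{N+1}K$. Together they permute the contents of registers $1,\dots,5$ by $\Pi$.

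*Start and finish.* Add three more arcs:

- $e_1=(o,1)$, of capacity 1 and cost $t-1$;
- $e_2=(o,2)$, of capacity 2 and cost $t^*-t$;
- $e_6=(o,6)$, of capacity 2 and cost $3(t^*-t)$.

The network has polynomial encoding length. Let $x^*$ be the flow optimal at $t^*$ in which $e_2$ and $e_6$ carry one unit each and all register flow uses first arcs. Let $y^*=f(x^*)$. Both can be computed in polynomial time.

*Optimal flows.* Optimizing the clocks and the three extra arcs separately always leaves levels in $[0,2]$. The optimal flows are therefore exactly those obtained in this way, with each level split arbitrarily between the two arcs of its register.

The twelve units leaving $o$ form six *parcels* of two units. Parcel $a$ starts in register $a$. Parcel 1 may also use $e_1$ when $t\le1$, and the parcels in registers 2 and 6 may use $e_2$ and $e_6$ when $t\ge t^*$. At a tick, one parcel is spread over the four arcs of two registers. At any time, an optimal flow is determined by the placement of the parcels. Call a parcel *odd* if one of its arcs carries one unit, and *even* otherwise.

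The optimal sets on the two sides of a tick, of time 1, or of $t^*$ are disjoint. Hence none of these times lies strictly between two times at which the same flow is optimal. The parcels of a flow therefore do not depend on the time used to describe it.

*Parcels $2,\dots,6$ are even in every term of a cycle-sequence from an extreme point.* This holds at the start, because the placements of each of these parcels form a simplex with even vertices.

Now consider a step. A parcel that is not being transferred by a clock occupies parallel arcs with constant total. A cycle that changes it therefore consists of two of those arcs. A cycle that changes the transferred parcel consequently uses only arcs of that parcel and of the ticking clock. In both cases, if the parcel is even and is not parcel 1, all flows and capacities on the cycle are even. So the step has even length.

*If $y^*$ is covered, then $\Pi$ maps 1 to 2.* Let $x$ be covered, with $f(x)=y^*$. Then $x$ is optimal at $t^*$, and the second objective gives $x_{e_2}+3x_{e_6}=4$. Thus $x_{e_2}=x_{e_6}=1$, and $x$ is optimal only at $t^*$.

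Parcel 6 is odd in $x$, so $x$ lies strictly inside a step that changes parcel 6 and nothing else. The ends of this step have $x_{e_2}=1$. The parcel in register 2 is therefore odd, so it is parcel 1.

*If $\Pi$ maps 1 to 2, then $x^*$ is covered.* Start at time 1, with one unit on $e_1$ and all register flow on first arcs. Move the unit on $e_1$ to the second arc of register 1. At each tick, move the flow of the transferred parcel from first arc to first arc, and then, if there is any, from second arc to second arc.

Each such move follows a single cycle. To see this, decompose the move of one unit conformally into cycles. Each cycle leads to an optimal flow, so it must contain both register arcs that change. Hence there is only one. Each move also empties an arc, so it is a step.

At time $t^*$, parcel 1 has one unit on each arc of register 2. Move the second unit to $e_2$. The step that moves parcel 6 to $e_6$ then passes through $x^*$.

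Since $y^*$ is covered whenever $x^*$ is, Proposition 3.5 proves both assertions. □

### 3.3. The complexity of the problem with three objectives and small data

The preceding construction uses large numbers and exponentially many facets. With three objectives, neither is needed. The simulation below is modelled on the intersection problem for inverse automata [2].

**Theorem 3.3.** *For three objectives, deciding whether a given supported efficient solution is covered is PSPACE-complete, even if all capacities are at most 4 and the costs and the number of maximal efficient facets are polynomially bounded.*

**Proof.** We reduce from the sliding-token problem, which is PSPACE-complete [13]. It asks whether one given independent set of a graph can be turned into another by moving one element at a time along an edge, preserving independence.

Give each vertex $v$ the *states* $(v,0)$ and $(v,1)$. An edge $\ell=ab$, arbitrarily oriented, defines a partial injection $q\mapsto q\ell$ on states. It sends $(a,1)$ to $(a,0)$ and $(b,0)$ to $(b,1)$. For $v\ne a,b$ it fixes $(v,0)$, and it fixes $(v,1)$ if $v$ is adjacent to neither $a$ nor $b$. A legal move applies one such map, or its inverse, to the states of all vertices at once.

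*The network.* Use a hub and registers as before, now all with demand 2 and arc capacities 4. There is a register $A_q$ for each state, registers $B_{q\ell}$ and $C_{q\ell}$ whenever $q\ell$ is defined, and one idle register. The *initial registers* are the $A_q$ describing the initial independent set.

Add three lists of arcs, each of length less than $M$. Give the $k$th arc of list $i$ the weighted cost $M+k-2M\lambda_i$, which comes from an integer cost vector because $\lambda$ has sum 1. At most one list has arcs of non-positive cost, and its arcs fill one after another as $\lambda_i$ grows. The lists consist of three kinds of *events*:

- An *erasure* of $a$ is a pair of arcs $(o,a),(a,o)$ of capacity 2. It takes the level of $a$ to 0 and back.
- A *link* of $a,b$ is a pair of arcs $(b,a),(a,b)$ of capacity 2. It takes their levels to $0,4$ and back.
- A *seed* of $a$ is one arc $(o,a)$ of capacity 1.

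The lists are as follows.

1. Erase all $B$-registers. Link each $A_{q\ell}$ with $C_{q\ell}$, where the index of $A$ is the image of $q$ under $\ell$.
2. Erase all $A$-registers. Then, for each edge $\ell$ in turn, link $B_{q\ell}$ with $C_{q\ell}$ for all $q$, and afterwards erase all these registers.
3. Erase all $C$-registers. Link each $A_q$ with every $B_{q\ell}$. Erase all non-initial registers. Seed the initial registers.

As before, the optimal flows are found by setting the listed arcs according to the signs of their costs and filling the registers arbitrarily. There is one maximal efficient facet for each listed arc.

In the target solution, all listed arcs are empty. The idle register and the $A_q$ describing the final independent set carry $(1,1)$, and the other registers carry $(2,0)$. Call a register *odd* if one of its arcs carries an odd amount. By Proposition 2.1, we may start with all listed arcs empty and all registers at $(2,0)$.

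A step either stays within one register, or uses the one listed arc of zero cost and one arc of each register that this arc meets. The idle register is never odd in a term of the sequence. So the target is covered exactly when some term agrees with it outside the idle register.

*A sliding sequence gives a cycle-sequence.* Filling a seed from the first arc and emptying it onto the second makes a register $(1,1)$. Any event can be crossed in either direction without changing the registers that it does not involve.

If exactly one register of a link is odd, its oddness can be left in either register, on either side of the link. Indeed, the four units can be collected in $b$ as $(3,1)$. From there, two steps of length 1 give $a=(1,1)$ and $b=(2,0)$, while one step of length 2 gives $a=(2,0)$ and $b=(1,1)$.

First make the initial registers odd. To apply $\ell$, use list 3 to pass oddness from $A_q$ to $B_{q\ell}$, list 2 to pass it to $C_{q\ell}$, and list 1 to pass it to the $A$-register of the image of $q$. The reverse route applies the inverse of $\ell$.

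*A cycle-sequence gives a sliding sequence.* Compare successive terms in which no erasure or link is partly completed. A step along even flows and capacities has even length. So, away from seeds, a register can become odd only at a link whose other register was odd. A register is even after its erasure has been crossed.

Just after the last step through a seed, only initial registers are odd. Trace each of the final odd registers back through links to that moment. Links join registers belonging to the same vertex, so we obtain one moving *mark* for each vertex, starting in its initial register.

Assign the state $q$ to $A_q$ and $B_{q\ell}$, and assign the image of $q$ under $\ell$ to $C_{q\ell}$. The links in lists 1 and 3 preserve states. Say that a list is *visited* when the sequence is beyond its opening erasures. During a visit to list 1, 2 or 3, no mark is in a $B$-, $A$- or $C$-register, respectively.

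Consider a period between successive visits to lists 1 or 3 during which list 2 is visited. All marks are then in $B$- or $C$-registers. If the period begins and ends at the same list, every mark returns to its register.

If it leads from list 3 to list 1, every mark passes from some $B_{q\ell}$ to $C_{q\ell}$. This requires reaching the links for $\ell$, and the mark cannot survive the erasures that follow them. Hence all marks use the same $\ell$, which is a legal move. The opposite direction gives the inverse move.

Finally, the marks end in $A$-registers, so list 2 is not visited after the last visit to list 1 or 3. The states of the marks therefore describe a sliding sequence between the two given sets. □

## 4. An illustrative example

Consider a $3\times3$ transportation problem with two objectives in which $c^1_{ij}+c^2_{ij}$ is constant. The whole polytope is then $F_\lambda$ for $\lambda=(\frac12,\frac12)$.

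If all margins equal 3, then $g=3$. The table of ones has nine non-divisible cells, so by Theorem 3.1 it is not covered.

Now raise the last supply and the last demand to 4. Then $g=1$ and every table is covered. For instance, each arrow below is a step:

$$\begin{pmatrix}3&0&0\\0&3&0\\0&0&4\end{pmatrix}\to\begin{pmatrix}0&0&3\\0&3&0\\3&0&1\end{pmatrix}\to\begin{pmatrix}0&0&3\\0&2&1\\3&1&0\end{pmatrix}\to\begin{pmatrix}0&2&1\\0&0&3\\3&1&0\end{pmatrix}$$

$$\to\begin{pmatrix}1&2&0\\0&0&3\\2&1&1\end{pmatrix}\to\begin{pmatrix}1&2&0\\0&1&2\\2&0&2\end{pmatrix}\to\begin{pmatrix}1&0&2\\2&1&0\\0&2&2\end{pmatrix}.$$

The first step creates a 1-gauge. The midpoint of the last step is the table with $x_{33}=2$ and all other entries equal to 1.

The hypothesis $m,n\ge3$ is needed. Take supplies $(6,9)$ and demands $(5,5,5)$, which satisfy (1) and have $g=1$. The first row of every extreme point is a permutation of $(5,1,0)$, and steps only permute these entries. Each step leaves one column unchanged, so the table with first row $(2,2,2)$ is not covered.

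## 5. Conclusions

We have studied what the cycle-sequences of [12] cover when arc bounds are never tightened. For fixed weights on a transportation facet with at least three sources and three sinks, a greatest common divisor decides the question, and coprime reduced margins make tightening unnecessary for coverage. For variable weights in general networks, the question is PSPACE-complete with two objectives, and with three objectives it remains so for small data. Both reductions rely on changing the weights. The complexity for one fixed weight vector in an arbitrary network remains open.
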